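\documentclass[12pt,reqno]{amsart}
\usepackage{amssymb,amsmath}
\usepackage[margin=24mm]{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\boldsymbol{X}}
\newcommand{\one}{\boldsymbol{1}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Hypercube attacks on strongly correlated samples}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
An adversary inspects a random sample and moves every observation by $+a$ or
$-a$. We ask when this can be detected if the observations are dependent. For
densities $e^{-H}$ where $H$ has a diagonally dominant Hessian, we show that an
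optimal test reads the sample only modulo $2a$, and we give an exact formula for
its risk. We then consider the planar Gaussian free field with correlation length
$N^\alpha$, $0<\alpha<1$. If the field is observed on a segment of $N$ sites and
$\alpha$ is below an absolute constant, the detection threshold is exactly
$\sqrt{\pi\alpha/2}$. On an $N\times N$ square, the analogous value
$\sqrt{\pi\alpha}/2$ is asymptotically correct as $\alpha\to0$, but is strictly
too large for every $\alpha$. For non-Gaussian gradient fields on the square, with
an even potential whose second derivative lies between two positive constants,
small constant amplitudes are undetectable and large ones are detectable.
Undetectability is proved by a multiscale erasure argument of
Kosterlitz--Thouless type.
\end{abstract}

\maketitle

\section{Introduction}\label{intro}

Let $W$ be a set of $n$ sites, and let $\X=(X_v)_{v\in W}$ be a sample with a known
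law $\mu$ on $\R^W$. Fix $a>0$ and put $\Theta=\{-a,a\}^W$. A classifier receives
a vector $\X'$ and has to choose between
\[
H_0:\ \X'=\X
\qquad\text{and}\qquad
H_1:\ \X'=\X+\theta(\X),\quad \theta(\X)\in\Theta .
\]
A test is a Borel set $\Omega\subset\R^W$ on which $H_0$ is accepted. The
adversary knows both $\X$ and $\Omega$, and so can pass the test exactly when
$\X\in\Omega+\Theta$. The least possible sum of the two error probabilities is
therefore
\[
R(a)=\inf_{\Omega}\ \bigl[\mu(\Omega^c)+\mu(\Omega+\Theta)\bigr].
\]
We call $R(a)$ the \emph{risk}. Blind guessing achieves risk $1$.
\smallskip

Smirnov \cite{Smirnov} introduced this problem for independent $N(0,\sigma^2)$
observations. For $a=c\,\sigma/\sqrt{\ln n}$, he proved that $R(a)\to0$ if $c>\pi$
and that $R(a)\to1$ if $c<\pi/\sqrt2$. His test counts parities of bins of width
$a$, and his attack moves each coordinate by one step of a Markov chain that
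preserves the normal law. Signals and images, however, are rarely independent
samples. This raises two questions. Is parity the only evidence that an attack
leaves? And can the adversary hide behind randomness that is shared by many
observations?
\smallskip

Call $\mu$ \emph{dominant} if it has a density $e^{-H}$, where $H\in C^2(\R^W)$ and
\begin{equation}\label{dominant}
\partial_{vv}H\ \ge\ \sum_{u\ne v}|\partial_{uv}H|\qquad\text{everywhere, for every } v\in W .
\end{equation}
Examples are Gaussian vectors with a diagonally dominant precision matrix, and
Gibbs fields $H(x)=\sum V_{uv}(x_u-x_v)+\sum V_v(x_v)$ with smooth convex
potentials on any graph. For such laws the first question has an exact answer.

\begin{proposition}[Parity]\label{p_parity}
Let $\mu$ be dominant, let $U=\X \bmod 2a$, and let $\one=(1,\dots,1)$. For every
$n$ and every $a>0$,
\[
R(a)=1-\TV(U,\,U+a\one),
\]
where $\TV$ is the total variation distance between the laws. The likelihood ratio
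test between $U$ and $U+a\one$ is optimal.
\end{proposition}

Thus an adaptive choice among $2^n$ perturbations reduces to one fixed rotation of
a torus. We use this to study the second question for fields whose variance is
spread evenly over many scales.
\smallskip

Fix $\alpha\in(0,1)$ and put $\ell=N^\alpha$. The \emph{free field} with
correlation length $\ell$ is the centered Gaussian field on $\Z^2$ with covariance
\[
G=(-\Delta+\ell^{-2})^{-1},\qquad -\Delta f(v)=\sum_{u\sim v}\bigl(f(v)-f(u)\bigr).
\]
Its variance at a site is $\sigma^2=\frac{\alpha}{2\pi}\ln N+O(1)$, but given the
other sites the variance is below $1/4$. If the chain of \cite{Smirnov} is applied
site by site to the conditional laws, it leaves a positive fraction of the sites
unmoved unless $a\to0$. We show that amplitudes independent of $N$ can
nevertheless be hidden. In all statements below, $\alpha$ and $a$ are fixed and
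$N\to\infty$.
\smallskip

Along a line, the free field is a stationary $1/f$ noise with low-frequency cutoff
$1/\ell$. Here we find the threshold exactly, provided that $\alpha$ is small.

\begin{proposition}[Segment]\label{p_segment}
There is an absolute constant $\alpha_0>0$ with the following property. Let
$\alpha\le\alpha_0$, and let $\X$ be the free field observed on
$W=\{1,\dots,N\}\times\{0\}$.
\begin{enumerate}
\item If $a>\sqrt{\pi\alpha/2}$, then $R(a)\to0$.
\item Conversely, if $a<\sqrt{\pi\alpha/2}$, then for every $\varepsilon>0$,
\[
R(a)\ \ge\ 1-O\bigl(N^{\frac12-\frac{\pi\alpha}{4a^2}+\varepsilon}\bigr).
\]
\end{enumerate}
\end{proposition}

The threshold is the limit of $\pi\sigma/\sqrt{\ln n}$, so the adversary is able to
use the entire variance of the field. For a square, the same formula gives
$\sqrt{\pi\alpha}/2$. There it is never exact.

\begin{proposition}[Square]\label{p_square}
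Let $\X$ be the free field observed on $W=\{1,\dots,N\}^2$. For every
$\alpha\in(0,1)$ there are numbers
\[
0<a_-(\alpha)\le a_+(\alpha)<\frac{\sqrt{\pi\alpha}}2,
\qquad\text{with}\qquad
\lim_{\alpha\to0}\frac{a_-(\alpha)}{\sqrt{\pi\alpha}/2}=1,
\]
such that the following holds.
\begin{enumerate}
\item If $a>a_+(\alpha)$, then $R(a)\to0$.
\item Conversely, if $a<a_-(\alpha)$, then $R(a)\ge1-O(N^{-c})$ for some
$c=c(a,\alpha)>0$.
\end{enumerate}
\end{proposition}

Both phases persist without Gaussianity. Orient the edges of $\Z^2$ upward and to
the right, and write $\nabla_e x$ for the increment of $x$ along the edge $e$.

\begin{proposition}[Anharmonic fields]\label{p_anh}
Let $V\in C^2(\R)$ be even, with $0<c_-\le V''\le c_+<\infty$. Let
$W=\{1,\dots,N\}^2$, and let $\X$ have density proportional to
\[
\exp\Bigl(-\sum_{e\subset W}V(\nabla_e x)-\frac1{2\ell^2}\sum_{v\in W}x_v^2\Bigr).
\]
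There are $a_1,a_2>0$, depending only on $c_\pm$, such that for every
$\alpha\in(0,1)$:
\begin{enumerate}
\item If $a>a_2$, then $R(a)\to0$.
\item Conversely, if $a<a_1\sqrt\alpha$, then $R(a)\ge1-O(N^{-c})$ for some $c>0$.
\end{enumerate}
\end{proposition}

We do not prove that $a_-=a_+$, and we do not know whether part (2) of
Proposition~\ref{p_segment} holds for all $\alpha<1$. Part (1) does.
\smallskip

Proposition \ref{p_parity} is proved in \S\,\ref{parity} by coupling two Gibbs
samplers. In \S\,\ref{erasing} we show that Gaussian noise shared by a cluster of
sites can be exchanged for a random erasure of that cluster. The tests for parts
(1) are built in \S\,\ref{tests}. On the square, the classifier gains by using the
gradients modulo $2a$ to estimate and subtract a small part of the field. Parts
(2) are proved in \S\,\ref{hiding}, where erasure is repeated on a rapidly growing
sequence of scales. A site survives all the rounds with probability at most about
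$\ell^{-\pi/2a^2}$, and this competes with the number of sites, as energy competes
with entropy in the Kosterlitz--Thouless transition.
\smallskip

The adversary does not need to know the test. By Strassen's duality theorem
\cite{Strassen}, $R(a)$ is the maximum of $P(\boldsymbol Y-\X\in\Theta)$ over all
couplings of two vectors with law $\mu$. Parts (2) can therefore be restated as
follows.

\begin{corollary}
Under the assumptions of part \textup{(2)} of Proposition \ref{p_segment},
\ref{p_square} or \ref{p_anh}, there are two coupled copies $\X,\boldsymbol Y$ of
the sample such that, with probability $1-O(N^{-c})$ for some $c>0$, we have
$|Y_v-X_v|=a$ for all $v\in W$.
\end{corollary}

Data-dependent perturbations of a standard Gaussian vector were also studied by
Mendelson, Paouris and Vershynin \cite{MPV}, who solved the problem for highly
symmetric sets $\Theta$. Huang \cite{Huang} replaced Smirnov's parity count by the
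statistic $\sum_v\cos(\pi X_v/a)$. He used it to disprove a conjecture of
\cite{MPV} and to obtain tests for product measures. We use the same statistic on
the segment. A Gaussian-preserving chain with steps in $\{0,\pm a\}$ appears
earlier in \cite{LSS}.
\smallskip

The closest work on fields is that of Garban and Sep\'ulveda \cite{GS}. They
showed that the planar free field can be reconstructed from its values modulo a
large period, but not modulo a small one. Their negative result is a lower bound
on conditional variances, proved by extending the Coulomb gas expansion of
Fr\"ohlich and Spencer \cite{FS}. We need a different estimate, namely invariance
under rotation in total variation with the right exponent, and our proof uses no
expansion.
\smallskip

Several ingredients are borrowed. The coupling of Gibbs samplers follows Holley
\cite{Holley}. The comparison of a noisy channel with an erasure channel is taken
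from Polyanskiy and Wu \cite{PW}; see also \cite{AB}. The decomposition of a sparse
random set into islands goes back to G\'acs; see \cite{DRS}. Logarithmic spin waves
and complex translations come from \cite{MS,FS}. Treating a small part of an
interaction as a sparse percolation is an idea of \cite{ISV}, and our contour
argument resembles the Peierls argument of \cite{GS}.

\section{Parity testing}\label{parity}

In this section $\mu$ is dominant. We view a point $u$ of the torus
$(\R/2a\Z)^W$ as a countable subset of $\R^W$, and we write $u'=u+a\one$. Note
that $u''=u$ and $u+\Theta=u'$. The density of $U$ is
\[
f(u)=\sum_{x\in u}e^{-H(x)},
\]
which is finite for almost every $u$. For such $u$, the conditional law $\mu_u$ of
$\X$ given $U=u$ assigns mass $e^{-H(x)}/f(u)$ to each $x\in u$.

\begin{lemma}\label{l_fibre}
If $f(u)$ and $f(u')$ are finite, then $\mu_u(\Omega+\Theta)\ge\mu_{u'}(\Omega)$ for
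every set $\Omega$.
\end{lemma}

\begin{proof}
Run the Gibbs samplers of $\mu_u$ and $\mu_{u'}$ together, starting from states $x$
and $y$ with $y-x\in\Theta$. At each step choose a uniformly random site $v$.
Resample coordinate $v$ in both chains by applying the two conditional quantile
functions to one uniform random variable.

We claim that the relation $y-x\in\Theta$ is preserved. Let $x^t$ denote $x$ with
coordinate $v$ replaced by $t$. The vector $z=y^{t+a}-x^t$ has $z_v=a$, and its
other coordinates are $\pm a$. By \eqref{dominant},
\[
\frac{d}{dt}\bigl[H(y^{t+a})-H(x^t)\bigr]
=\int_0^1\sum_{w\in W} z_w\,\partial_{wv}H(x^t+\lambda z)\,d\lambda\ \ge\ 0 .
\]
Let $\xi$ and $\xi'$ be the new values of $x_v$ and $y_v$. Both $\xi$ and $\xi'-a$
take values in $x_v+2a\Z$, and we have just shown that
$P(\xi'-a=t)/P(\xi=t)$ is nonincreasing in $t$. Hence $\xi'-a$ is stochastically
smaller than $\xi$, and the quantile coupling gives $\xi'-a\le\xi$. Exchanging the
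chains gives $\xi-a\le\xi'$. Since $\xi'-\xi$ is an odd multiple of $a$, it equals
$\pm a$, as claimed.

Consequently $P(x\in\Omega+\Theta)\ge P(y\in\Omega)$ at all times. Each chain is
irreducible and aperiodic on a countable set and has a stationary probability
measure. Its law therefore converges to that measure in total variation, and the
lemma follows.
\end{proof}

\begin{proof}[Proof of Proposition \ref{p_parity}]
Given a test $\Omega$, put $\chi(u)=\mu_u(\Omega)\in[0,1]$. Lemma \ref{l_fibre} and
the substitution $u\mapsto u'$ give
\[
\mu(\Omega+\Theta)\ge\int f(u)\chi(u')\,du=\int f(u')\chi(u)\,du .
\]
Therefore
\[
\mu(\Omega^c)+\mu(\Omega+\Theta)
\ge\int\bigl[f(u)(1-\chi(u))+f(u')\chi(u)\bigr]du
\ge\int\min\{f(u),f(u')\}\,du .
\]
The last integral is $1-\TV(U,U+a\one)$. Both inequalities are equalities when
$\Omega$ is the union of the cosets $u$ with $f(u)>f(u')$.
\end{proof}

The free field restricted to any finite set $W$ is dominant. Indeed, if $Q$ is its
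precision matrix, then
\[
\E\bigl[X_v\mid X_w,\ w\in W\setminus\{v\}\bigr]=-\sum_{w\ne v}\frac{Q_{vw}}{Q_{vv}}X_w .
\]
By the Markov property of the field, $-Q_{vw}/Q_{vv}$ is the probability that a
killed random walk started at $v$ enters $W\setminus\{v\}$ at $w$. These
probabilities sum to at most $1$. The law in Proposition \ref{p_anh} is dominant by
direct differentiation.

\section{Erasing phases}\label{erasing}

Let $s$ be uniform on $\{0,\pi\}$ and independent of the field, and let $I$ denote
mutual information. For a random vector $\psi\in\R^W$, put
\[
J(\psi)=I\bigl(s;\ \psi+s\one \bmod 2\pi\bigr).
\]
This is the average relative entropy of the two shifted laws with respect to their
equal mixture. By Pinsker's inequality and Proposition \ref{p_parity}, every
dominant sample satisfies
\begin{equation}\label{risk-info}
1-R(a)\ \le\ \sqrt{2J(\pi\X/a)} .
\end{equation}
The next two lemmas are our means of bounding $J$. For $w>0$, set
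\[
\eta(w)=\min\{1,\,36e^{-w}\}.
\]

\begin{lemma}\label{l_noise}
Let $Y\in\R/2\pi\Z$ and $Z$ be random variables, possibly dependent on $s$. Let
$\xi\sim N(0,w)$ be independent of $(s,Y,Z)$. Then
\[
I(s;Y+\xi,Z)\le\eta(w)\,I(s;Y,Z)+(1-\eta(w))\,I(s;Z).
\]
\end{lemma}

\begin{proof}
If $\eta(w)=1$, this is the data processing inequality. Otherwise
$\varepsilon=3e^{-w/2}<1/2$. With respect to the uniform law on the circle,
$\xi \bmod 2\pi$ has density $1+h$, where
$|h|\le2\sum_{k\ge1}e^{-k^2w/2}\le\varepsilon$.

Let $P,Q$ be laws on the circle, and let $\tilde P,\tilde Q$ be obtained from them
by adding $\xi$. The densities of $\tilde P$ and $\tilde Q$ are at least $1/2$ and
differ by at most $2\varepsilon\TV(P,Q)$. Writing $D$ for relative entropy and
using Pinsker's inequality, we get
\[
D(\tilde P\|\tilde Q)\le\chi^2(\tilde P\|\tilde Q)\le8\varepsilon^2\TV(P,Q)^2
\le4\varepsilon^2D(P\|Q)=\eta(w)D(P\|Q).
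\]
Take for $P$ the law of $Y$ given $(s,Z)$ and for $Q$ the law of $Y$ given $Z$.
Averaging gives $I(s;Y+\xi\mid Z)\le\eta(w)I(s;Y\mid Z)$. It remains to add
$I(s;Z)$ to both sides.
\end{proof}

Now let $\psi$ be Gaussian with covariance $\Sigma$, possibly degenerate. Its mean
is arbitrary and will be kept fixed. For a set $A\subset W$ of \emph{active} sites
and a family $\mathcal C$ of subsets of $W$, let $J(\Sigma,A,\mathcal C)$ be the
mutual information between $s$ and the observations
\[
\psi_v+s\quad(v\in A),\qquad \psi_u-\psi_v\quad(u,v\in C,\ C\in\mathcal C),
\]
all taken modulo $2\pi$. Then
\begin{equation}\label{J-trivial}
J(\psi)=J(\Sigma,W,\emptyset),\qquad J(\Sigma,\emptyset,\mathcal C)=0,\qquad
J(\Sigma,A,\mathcal C)\le\ln2<1 .
\end{equation}

\begin{lemma}\label{l_step}
Let $C\subset A$ be nonempty. Suppose that $g\in\R^W$ equals $1$ on $C$, vanishes on
$A\setminus C$, and is constant on each member of $\mathcal C$. If
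$\Sigma'=\Sigma-w\,gg^{\mathsf T}$ is positive semidefinite, then
\[
J(\Sigma,A,\mathcal C)\le\eta(w)\,J(\Sigma',A,\mathcal C)
+(1-\eta(w))\,J\bigl(\Sigma',A\setminus C,\mathcal C\cup\{C\}\bigr).
\]
\end{lemma}

\begin{proof}
Write $\psi=\psi'+\xi g$, where $\psi'$ has covariance $\Sigma'$ and $\xi\sim N(0,w)$
is independent of it. Fix $x\in C$ and put $Y=\psi'_x+s \bmod 2\pi$. Let $Z$ be the
observation of $\psi'$ that corresponds to $(A\setminus C,\mathcal C\cup\{C\})$. By
the assumptions on $g$, the variable $Z$ is unchanged when $\psi'$ is replaced by
$\psi$. So the observations of $\psi'$ and $\psi$ that correspond to
$(A,\mathcal C)$ are equivalent to $(Y,Z)$ and $(Y+\xi,Z)$. Now apply Lemma
\ref{l_noise}.
\end{proof}

We read the lemma as a coin toss. After spending the covariance
$w\,gg^{\mathsf T}$, we keep $C$ with probability $\eta(w)$ and \emph{discard} it
otherwise. A discarded set no longer sees $s$. Its internal differences remain
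visible, so every later function $g$ must be constant on it.

\section{Proof of (1) of Propositions \ref{p_segment}, \ref{p_square} and \ref{p_anh}}
\label{tests}

Suppose that a statistic $S$ satisfies $S(x+\theta)=-S(x)$ for all $x$ and all
$\theta\in\Theta$, and that $\E S>0$. For $\Omega=\{S>0\}$ we have
$\Omega+\Theta=\{S<0\}$, so Chebyshev's inequality gives
\begin{equation}\label{odd}
R(a)\le 2\Var S/(\E S)^2 .
\end{equation}

For the free field, put
\[
\varphi=\pi\X/a,\qquad T=\pi^2/a^2,\qquad \beta=T/2\pi,
\]
so that $\Cov(\varphi_u,\varphi_v)=TG(u-v)$. We use the standard estimates
\begin{equation}\label{green}
G(x)=\frac1{2\pi}\ln\frac{\ell}{1+|x|}+O(1)\quad(|x|\le\ell),\qquad
G(x)\le Ce^{-c|x|/\ell}\quad(|x|\ge\ell),
\end{equation}
together with $G>0$. They follow from the formula
$G(x)=\sum_{t\ge0}4^t(4+\ell^{-2})^{-t-1}p_t(x)$ and the local limit theorem and
tail bounds for the simple random walk kernel $p_t$; see \cite{LL}.

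\subsection*{The cosine test}
Let $d=1$ for the segment and $d=2$ for the square, so that $n=N^d$. Take
$S=\sum_{v\in W}\cos\varphi_v$. Then
\[
\E S=ne^{-T\sigma^2/2},\qquad
\Var S=e^{-T\sigma^2}\sum_{u,v\in W}\bigl(\cosh (TG(u-v))-1\bigr).
\]
By \eqref{odd} and \eqref{green}, with constants depending on $T$,
\[
R(a)\le\frac Cn\Bigl(\ell^d+\sum_{x\in\Z^d,\ |x|\le\ell}
\Bigl(\frac{\ell}{1+|x|}\Bigr)^{\beta}\Bigr)
\le\frac{C(\ell^d+\ell^\beta)\ln\ell}{N^d}.
\]
This tends to $0$ if $\alpha\beta<d$, that is, if $a^2>\pi\alpha/2d$. Part (1) of
Proposition \ref{p_segment} follows.

\subsection*{A better test on the square}
The cosine test covers $\beta<2/\alpha$. Assume now that
$2/\alpha\le\beta\le4/\alpha$. In this subsection, the constants $c,C>0$ depend only
on $\alpha$.

For a site $v$, define $k^v_e=T\nabla_eG(\cdot-v)$. Let $\bar k^v$ be $k^v$
restricted to the edges within distance $r=\ell\ln^2\ell$ of $v$. For finitely
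supported $q$ we have
\begin{equation}\label{energyG}
\|\nabla Gq\|_2^2+\ell^{-2}\|Gq\|_2^2=\ip q{Gq}.
\end{equation}
Together with \eqref{green}, this gives, for large $\ell$,
\begin{equation}\label{kbounds}
\|k^v\|_\infty\le C,\qquad \|k^v-\bar k^v\|_2\le1,\qquad
c\ln\ell\le\|\bar k^v\|_2^2\le C\ln\ell .
\end{equation}
For a real number $t$ to be chosen, put
\[
Y_v=\exp\Bigl(i\varphi_v-it\sum_e\bar k^v_e\sin\nabla_e\varphi\Bigr).
\]
An attack changes each $\varphi_v$ by $\pm\pi$ and each $\nabla_e\varphi$ by a
multiple of $2\pi$. Hence it changes the sign of $Y_v$.

To compute moments we use the identity
\begin{equation}\label{shift}
\E\bigl[e^{i\ip q\varphi}\Psi(\varphi)\bigr]=e^{-T\ip q{Gq}/2}\,\E\,\Psi(\varphi+iTGq).
\end{equation}
It holds for entire functions $\Psi$ of finitely many coordinates that are bounded
on horizontal strips, by analytic continuation of the formula for a real
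exponential tilt. Taking $q=\delta_v$ and dropping the superscript $v$, we get
\[
\E Y_v=e^{-T\sigma^2/2}\,\E e^{tZ},\qquad
Z=\sum_e\bar k_e\bigl(\sinh k_e\cos\nabla_e\varphi-i\cosh k_e\sin\nabla_e\varphi\bigr).
\]
The Gaussian vector $(\nabla_e\varphi)_e$ has covariance at most $T$ times the
identity. In particular, $m=\E Z$ is real and
\[
m\ge e^{-T/2}\|\bar k\|_2^2\ge c\ln\ell .
\]

Consider the entire function $M(z)=\E e^{z(Z-m)}$. By \eqref{kbounds},
$\operatorname{Re}(zZ)$ is a Lipschitz function of $(\nabla_e\varphi)_e$ with
constant $C|z|\sqrt{\ln\ell}$. Gaussian concentration gives
$|M(z)|\le\ell^{C|z|^2}$. Fix a small $t_0>0$, and slit the disc $|z|<t_0$ along the
real segment $[t_0/2,t_0]$. The harmonic measure $\omega$ of the slit, seen from
$0$, is a positive absolute constant. Since $\ln|M|$ is subharmonic,
\[
0=\ln|M(0)|\le\omega\max_{[t_0/2,\,t_0]}\ln|M|+Ct_0^2\ln\ell .
\]
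Thus some $t\in[t_0/2,t_0]$, which may depend on $\ell$ and $T$, satisfies
$|M(t)|\ge\ell^{-Ct_0^2}$. We use this $t$. If $t_0$ is small enough, then
\begin{equation}\label{gain}
|\E Y_v|\ge c\,\ell^{-\beta/2+ct_0-Ct_0^2}\ge c\,\ell^{-\beta/2+\nu},
\end{equation}
where $\nu>0$ depends only on $\alpha$ and $t_0$.

Next apply \eqref{shift} with $q=\delta_u\pm\delta_v$, and bound the remaining
expectation by the supremum of the modulus. By \eqref{energyG} and \eqref{kbounds},
\begin{align*}
|\E Y_uY_v^{\pm1}|
&\le\exp\Bigl(-\tfrac T2\ip q{Gq}
+t\sum_e|\bar k^u_e\pm\bar k^v_e|\,|\sinh(k^u_e\pm k^v_e)|\Bigr)\\
&\le C\exp\Bigl(-(1-Ct_0)\tfrac T2\ip q{Gq}\Bigr).
\end{align*}
Since $\frac12\ip q{Gq}\ge G(0)-G(u-v)$, it follows from \eqref{green} that
\begin{equation}\label{second}
|\E Y_uY_v^{\pm1}|\le C\min\{1+|u-v|,\ \ell\}^{-(1-Ct_0)\beta}.
\end{equation}
We fix $t_0=t_0(\alpha)$ so small that \eqref{gain} holds and
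$(1-Ct_0)\cdot2/\alpha>2$.

Choose a complex number $\zeta$ of modulus one such that
$S_v=\operatorname{Re}(\zeta Y_v)$ has mean $|\E Y_v|$. Then
$\Cov(S_u,S_v)\le\E S_uS_v$, and \eqref{second} shows that
\[
\sum_{v:\,|u-v|\le4r}\Cov(S_u,S_v)\le C .
\]
For $|u-v|>4r$, the Gaussian covariance interpolation formula gives
\[
|\Cov(S_u,S_v)|\le\sum_{x,y}\|\partial_xS_u\|_\infty\,TG(x-y)\,\|\partial_yS_v\|_\infty
\le Cr^4e^{-c|u-v|/\ell},
\]
and the sum of these terms over $v$ is $o(1)$.

Let $S$ be the sum of $S_v$ over the sites at distance more than $2r$ from the
complement of $W$. It depends only on the observed sample, and it has
$(1-o(1))N^2$ terms. By \eqref{odd} and \eqref{gain},
\[
R(a)\le C\,\ell^{\beta-2\nu}N^{-2}.
\]
Hence $R(a)\to0$ for all $\beta<\min\{2/\alpha+2\nu,\ 4/\alpha\}$. This bound is
strictly larger than $2/\alpha$, which proves part (1) of Proposition
\ref{p_square}.

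\subsection*{A contour test for anharmonic fields}
Now $\X$ is as in Proposition \ref{p_anh}. It is centered, and the Hessian of its
potential is at least $K=c_-\nabla^*\nabla+\ell^{-2}$. By the Brascamp--Lieb
inequality \cite{BL}, every exponential tilt of $\mu$ has covariance at most
$K^{-1}$. Hence $\E e^{\ip f{\X}}\le e^{\ip f{K^{-1}f}/2}$ for all $f$. The sample
average $\bar X$ has variance at most $\ell^2/N^2\to0$. Since
$\nabla K^{-1}\nabla^*\le1/c_-$, Chernoff's bound and a union bound over signs
give, for every set $F$ of edges,
\begin{equation}\label{steep}
P\bigl(|\nabla_e\X|\ge a\text{ for all }e\in F\bigr)\le\bigl(2e^{-c_-a^2/2}\bigr)^{|F|}.
\end{equation}

A \emph{contour} is the set of edges between two complementary connected subsets
of $W$. It is a simple path or cycle of the dual lattice, so there are at most
$4N^23^k$ contours of size $k$. By the isoperimetric inequality in the square, the
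smaller side of a contour $\Gamma$ has at most $|\Gamma|^2$ sites. Call $\Gamma$
\emph{steep} for $x$ if $|\nabla_ex|\ge a$ on at least half of its edges. Let
$M(x)$ be the maximum of $\sum|\Gamma|^2$ over families of disjoint steep contours.
The test is
\[
\Omega=\{x:\ M(x)\le N^2/10,\ \ |\bar x|<a/4\}.
\]

Suppose that $x$ and $x+\theta$ both lie in $\Omega$, where $\theta\in\Theta$. The
edges across which $\theta$ changes sign form a cut, and hence a disjoint union of
contours. On these edges $|\nabla_e\theta|=2a$, so each of the contours is steep
for $x$ or for $x+\theta$. Their smaller sides thus cover at most $N^2/5$ sites,
and $\theta$ is constant on the other sites. Then $|\bar\theta|\ge3a/5$, whereas the
definition of $\Omega$ gives $|\bar\theta|<a/2$. This contradiction shows that
$\Omega+\Theta\subset\Omega^c$, so $R(a)\le2\mu(\Omega^c)$.

It remains to bound $M(\X)$ for large $a$. By \eqref{steep}, a given family of
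disjoint contours is entirely steep with probability at most $\prod q^{|\Gamma|}$,
where $q=2^{3/2}e^{-c_-a^2/4}$. If $3q\le e^{-3}$, then with probability $1-o(1)$ no
steep contour is longer than $\ln N$. Define $M'$ like $M$, using only contours of
size at most $\ln N$, and put $t=1/\ln N$. Expanding
$\prod\bigl(1+(e^{t|\Gamma|^2}-1)\bigr)$ over subfamilies, we obtain
\[
\E e^{tM'}\le\exp\Bigl(\sum_{|\Gamma|\le\ln N}(e^{t|\Gamma|^2}-1)\,q^{|\Gamma|}\Bigr)
\le\exp\Bigl(4tN^2\sum_{k\ge1}k^2(3eq)^k\Bigr)\le e^{tN^2/20},
\]
provided that $a$ exceeds a constant depending on $c_-$. Hence
$P(M'>N^2/10)\le e^{-tN^2/20}\to0$. This proves part (1) of Proposition \ref{p_anh}.

\section{Proof of (2) of Propositions \ref{p_segment}, \ref{p_square} and \ref{p_anh}}
\label{hiding}

All three statements follow from one estimate. For a finitely supported function
$h:\Z^2\to\R$, put
\[
\mathcal E(h)=\|\nabla h\|_2^2+\ell^{-2}\|h\|_2^2 .
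\]
Let $T>0$, let $W\subset\Z^2$ be finite, and let $B$ be a set of edges of $W$,
called \emph{defects}. Denote by $F(B)$ the supremum of $J(\psi)$ over all Gaussian
vectors $\psi\in\R^W$, with arbitrary mean, such that
\begin{equation}\label{flexible}
\Var\ip f\psi\ \ge\ T\,\frac{\ip fh^2}{\mathcal E(h)}
\qquad\text{for all $f\in\R^W$ and all $h\ne0$ with $\nabla h=0$ on $B$.}
\end{equation}
The function $F$ is increasing in $B$. Defects are needed only for anharmonic
fields.

\begin{lemma}\label{l_main}
Put $\beta=T/2\pi$.
\begin{enumerate}
\item[(i)] For every $\delta\in(0,1)$ there are $T_0$ and $p\in(0,1)$ with the
following property. Let $B$ contain each edge of $W$ independently with probability
$p$. If $T\ge T_0$ and $\ell\ge\ell_0(T,\delta)$, then
\[
F(\emptyset)\le\E F(B)\le|W|\,\ell^{-(1-\delta)\beta}.
\]
\item[(ii)] There is an absolute constant $T_1$ such that
$F(\emptyset)\le|W|\,\ell^{-(1-\delta)\beta}$ whenever $W\subset\Z\times\{0\}$,
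$T\ge T_1$, $\delta\in(0,1)$ and $\ell\ge\ell_0(T,\delta)$.
\end{enumerate}
\end{lemma}

We first deduce the propositions, and then prove the lemma.

\subsection*{The free field}
By the Cauchy--Schwarz inequality, $\ip f{Gf}\ge\ip fh^2/\mathcal E(h)$. So
$\psi=\pi\X/a$ satisfies \eqref{flexible} with $T=\pi^2/a^2$ and $B=\emptyset$.
Whenever Lemma \ref{l_main} applies, \eqref{risk-info} gives
\[
1-R(a)\le\Bigl(2n\,N^{-(1-\delta)\pi\alpha/2a^2}\Bigr)^{1/2}.
\]
For the segment, take $\alpha_0=\min\{1/2,\,2\pi/T_1\}$. If $\alpha\le\alpha_0$ and
$a<\sqrt{\pi\alpha/2}$, then $T>T_1$, and (ii) applies with every $\delta$. For the
square, use (i) and set
\[
a_-(\alpha)=\sup_{0<\delta<1}\ \min\Bigl\{\frac{\sqrt{(1-\delta)\pi\alpha}}2,\
\frac{\pi}{\sqrt{T_0(\delta)}}\Bigr\}.
\]
For fixed $\delta$ and small $\alpha$, the first term is the smaller one. This gives
the stated limit and completes the proof of Propositions \ref{p_segment} and
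\ref{p_square}.

\subsection*{Anharmonic fields}
Take $T_0$ and $p$ from (i) with $\delta=1/2$, and put $\tau=\min\{1,p/c_+\}$. For
$z\in\R$, consider the following Gaussian function of $t$:
\[
b_z(t)=\sqrt{\frac{1-c_+\tau}{2\pi\tau}}\,
\exp\Bigl(-V(z)-V'(z)(t-z)-\frac{(t-z)^2}{2\tau}\Bigr).
\]
Since $0\le V(t)-V(z)-V'(z)(t-z)\le c_+(t-z)^2/2$, integration in $z$ shows that
$\int b_z(t)\,dz$ lies between $\sqrt{1-c_+\tau}\,e^{-V(t)}$ and $e^{-V(t)}$. Thus
\[
e^{-V(t)}=\int b_z(t)\,dz+r(t),\qquad 0\le r\le p\,e^{-V}.
\]

Introduce a random set of edges $B$ and real variables $(z_e)_{e\notin B}$ whose
joint density with $\X$ is proportional to
\[
e^{-\|x\|^2/2\ell^2}\prod_{e\in B}r(\nabla_ex)\prod_{e\notin B}b_{z_e}(\nabla_ex).
\]
The law of $\X$ is unchanged. Given $\X$, the edges belong to $B$ independently,
each with probability at most $p$. Hence $B$ is stochastically dominated by the
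percolation in (i).

Condition on $B$, on $(z_e)_{e\notin B}$ and on $(\nabla_e\X)_{e\in B}$. Then $\X$ is
Gaussian on a translate of the subspace $\{h:\nabla h=0\text{ on }B\}$, with
precision form
\[
\tau^{-1}\sum_{e\subset W}(\nabla_eh)^2+\ell^{-2}\sum_{v\in W}h_v^2\ \le\ \mathcal E(h)/\tau .
\]
So $\pi\X/a$ conditionally satisfies \eqref{flexible} with $T=\pi^2\tau/a^2$. The
conditioning variables are independent of $s$, and revealing them can only increase
the information about $s$. As $F$ is increasing, we get, for $T\ge T_0$ and large $N$,
\[
J(\pi\X/a)\le\E F(B)\le N^{2-\alpha T/4\pi}.
\]
Take $a_1^2=\pi^2\tau/\max\{T_0,8\pi\}$. If $a<a_1\sqrt\alpha$, then $T\ge T_0$ and
the exponent is negative. With \eqref{risk-info}, this completes the proof of
Proposition \ref{p_anh}.
\medskip

It remains to prove Lemma \ref{l_main}. We describe a random procedure that discards
sites, check that each of its steps is an instance of Lemma \ref{l_step}, and
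estimate the probability that some site is left.

\subsection*{Scales and islands}
Put $\gamma=\delta/4$ in case (i) and $\gamma=1/4$ in case (ii). Let $L_*$ be a
large constant depending only on $\gamma$. Given a large $\ell$, choose $k$ and
$L_0\in[L_*,L_*^{3/2})$ so that
\[
L_{j+1}=L_j^{3/2},\qquad L_k=\ell .
\]
Then $k\to\infty$ as $\ell\to\infty$. Set
\[
\varepsilon_j=1/\ln L_j,\qquad \rho_j=\varepsilon_jL_{j+1},\qquad w_*=\gamma T/18 .
\]
Note that $\sum_j\varepsilon_j\le3/\ln L_*$, and that the ratios $L_j/\rho_j$ and
$\rho_j/L_{j+1}$ are as small as we wish. We write $D(x,\rho)$ for the closed
Euclidean disc.

At the start all sites of $W$ are active. In a preliminary round, each site that is
not an endpoint of a defect is discarded independently with probability
$1-\eta(w_*)$. Let $A_0$ be the set of remaining sites.

Suppose that $A_j$ is defined, where $j<k$. An \emph{island of level $j$} is a
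nonempty set $C\subset A_j$ such that
\[
\operatorname{diam}C\le12L_j,\qquad \operatorname{dist}(C,A_j\setminus C)>L_{j+1}.
\]
Distinct islands of level $j$ are more than $L_{j+1}$ apart. We regard the level as
part of the data of an island, and we let $x_C$ be the lexicographically first
point of $C$. In round $j$, each island $C$ of level $j$ is discarded with
probability $1-\eta(w_j)$, using a fresh coin attached to $(j,x_C)$. The
deterministic numbers $w_j$ are given in \eqref{wj} below. The remaining sites form
$A_{j+1}$.

\subsection*{The functions $g_C$}
Each island needs a function of nearly minimal energy that is constant near all the
earlier islands. We obtain it by composing a logarithm with maps that collapse small
discs. Put
\[
\mathcal D(g)=\|\nabla g\|_2^2+\gamma\sum_{e\cap W\ne\emptyset}(\nabla_eg)^2 .
\]

\begin{lemma}\label{l_wave}
If $L_*$ is large enough, there are deterministic numbers $\delta_j\in[0,2\gamma]$
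with the following property. For every island $C$ of level $j$ there is a function
$g_C:\Z^2\to[0,1]$, determined by $C$ and $A_0,\dots,A_j$, such that
\begin{enumerate}
\item[(a)] $g_C=1$ on $C$, and both $g_C$ and $\nabla g_C$ are supported in
$D(x_C,\rho_j)$;
\item[(b)] $g_C$ is constant on $D(x_{C'},\rho_i)$ for every island $C'$ of level
$i<j$;
\item[(c)] $\mathcal D(g_C)\le4\pi(1+\delta_j)/\ln L_j$.
\end{enumerate}
For $W\subset\Z\times\{0\}$ one can take $\delta_j\to0$ as $j\to\infty$, uniformly in
$W$ and $\ell$.
\end{lemma}

\begin{proof}
For each level $i$, define a map $P_i:\R^2\to\R^2$ as follows. The discs
$D(x_{C'},L_{i+1}/2)$ around the islands $C'$ of level $i$ are disjoint. Outside
them $P_i$ is the identity. Inside such a disc, a point at distance $r$ from the
center is moved radially to distance
\[
(r-2\rho_i)_+/(1-4\varepsilon_i).
\]
The map $P_i$ is Lipschitz with constant $(1-4\varepsilon_i)^{-1}$, moves points by
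at most $2\rho_i$, and is constant on each disc $D(x_{C'},2\rho_i)$.

Let $\Phi_j=P_{j-1}\circ\dots\circ P_0$, with $\Phi_0$ the identity. Its Lipschitz
constant is $1+O(1/\ln L_*)$, and
\begin{equation}\label{displace}
|\Phi_j(z)-z|\le\sum_{i<j}2\rho_i\le5\varepsilon_jL_j\le\min\{L_j,\ \rho_j/4\}.
\end{equation}
If $C'$ has level $i<j$, then $\Phi_i$ maps $D(x_{C'},3\rho_i/2)$ into
$D(x_{C'},2\rho_i)$. Hence $\Phi_j$ is constant on $D(x_{C'},3\rho_i/2)$.

Put
\[
\lambda_j=\ln\frac{\rho_j}{40L_j}=\tfrac12\ln L_j-\ln\ln L_j-\ln40 .
\]
Let $\chi(r)$ equal $1$ for $r\le20L_j$, equal $0$ for $r\ge\rho_j/2$, and equal
$\lambda_j^{-1}\ln(\rho_j/2r)$ in between. Define
\[
u(z)=\chi\bigl(|\Phi_j(z)-x_C|\bigr),\qquad g_C(v)=\int_{v+[-1/2,1/2]^2}u(z)\,dz .
\]
By \eqref{displace}, $u=1$ on $D(x_C,19L_j)$ and $u=0$ outside $D(x_C,3\rho_j/4)$.
This gives (a). Property (b) follows from the constancy of $\Phi_j$ noted above.

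For a horizontal edge $e$, we have $\nabla_eg_C=\int\varpi_e\,\partial_1u$, where
$\varpi_e$ is a probability density supported within distance $2$ of each endpoint
of $e$. These densities sum to $1$ over the horizontal edges. The same holds for
vertical edges, so Jensen's inequality gives
\begin{equation}\label{continuum}
\mathcal D(g_C)\le\int|\nabla u|^2+\gamma\int_{\operatorname{dist}(z,W)\le2}|\nabla u|^2 .
\end{equation}
The gradient of $u$ vanishes outside the annulus
$\mathcal A=\{19L_j\le|z-x_C|\le3\rho_j/4\}$. On $\mathcal A$, \eqref{displace} gives
$|\Phi_j(z)-x_C|\ge(1-\varepsilon_j)|z-x_C|$. If $K(z)$ is the local Lipschitz
constant of $\Phi_j$, then almost everywhere
\[
|\nabla u(z)|\le\frac{K(z)}{(1-\varepsilon_j)\lambda_j|z-x_C|},
\qquad\text{and}\qquad
\int_{\mathcal A}\frac{dz}{|z-x_C|^2}\le2\pi(\lambda_j+1).
\]
Hence $\int|\nabla u|^2\le(1+o(1))\,4\pi/\ln L_j$ as $L_*\to\infty$, uniformly in
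$j$. By \eqref{continuum}, (c) holds with $\delta_j=2\gamma$.

Finally, let $W\subset\Z\times\{0\}$ and $j\ge1$. Outside the strip
$|z_2|\le L_{j-1}$, the maps $P_0,\dots,P_{j-2}$ are the identity. There
$K(z)\le(1-4\varepsilon_{j-1})^{-1}$, and the second term of \eqref{continuum}
contributes nothing. Inside the strip $K\le2$, and the integral of $|z-x_C|^{-2}$
over the part of $\mathcal A$ in the strip is $O(L_{j-1}/L_j)$. So
$\mathcal D(g_C)\le(1+o(1))\,4\pi/\ln L_j$ as $j\to\infty$, with $L_*$ fixed.
\end{proof}

We can now specify the variances:
\begin{equation}\label{wj}
w_j=\tfrac12\,\beta_j\ln L_j,\qquad \beta_j=\frac{1-\varepsilon_j}{1+\delta_j}\,\beta .
\end{equation}
By (c), $w_j\mathcal D(g_C)\le(1-\varepsilon_j)T$. Also
$\beta_j\ge(1-3\gamma)\beta$ once $\varepsilon_0\le\gamma$.

\subsection*{Every step is allowed}
Fix $B$, a Gaussian vector $\psi$ with covariance $\Sigma$ satisfying
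\eqref{flexible}, and an outcome of all the coins. In the preliminary round we use
Lemma \ref{l_step} with $C=\{v\}$, $g$ the indicator of $v$, and $w=w_*$. In round
$j$ we use it for one island after another, with $g=g_C$ restricted to $W$ and
$w=w_j$.

The conditions on $g$ are clear in the preliminary round. In round $j$, (a) shows
that $g_C$ equals $1$ on $C$ and vanishes on $A_j\setminus C$. An island $C'$
discarded in an earlier round $i$ lies in $D(x_{C'},\rho_i)$, so $g_C$ is constant on
it by (b).

All these functions have zero gradient on $B$. This holds in the preliminary round
because endpoints of defects are skipped. Later, an island that contains one
endpoint of a defect also contains the other. So both endpoints lie in $C$, or both
lie in $A_j\setminus C$, or both lie in an island discarded earlier. In each case
$g_C$ takes the same value at both.

It remains to check that there is enough covariance to spend. List the pairs $(g,w)$
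used in all rounds as $(g^m,w^m)$. We claim that, for all real numbers $t_m$,
\begin{equation}\label{bessel}
\mathcal E\Bigl(\sum_mt_m\sqrt{w^m}\,g^m\Bigr)\le T\sum_mt_m^2 .
\end{equation}
Write the function on the left as $h_0+h_1$, where $h_0$ comes from the preliminary
round and $h_1$ from the islands. Denote the corresponding coefficients by $t_v$ and
$t_C$. Since $h_0$ is supported on $W$,
\[
\mathcal E(h_0+h_1)\le(1+\gamma^{-1})\|\nabla h_0\|_2^2+2\ell^{-2}\|h_0\|_2^2
+\mathcal D(h_1)+2\ell^{-2}\|h_1\|_2^2 .
\]
As $\|\nabla h_0\|_2^2\le8\|h_0\|_2^2$, the first two terms add up to at most
$18\gamma^{-1}w_*\sum t_v^2=T\sum t_v^2$. By (a) and (b), the gradients of the
functions $g_C$ have pairwise disjoint supports. Hence
\[
\mathcal D(h_1)\le(1-\varepsilon_{k-1})\,T\sum t_C^2 .
\]
The functions $g_C$ of a given level $j$ have disjoint supports, each with at most
$4\rho_j^2$ sites. The Cauchy--Schwarz inequality over the levels gives
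\[
\|h_1\|_2^2\le\Bigl(\sum_{j<k}4\rho_j^2w_j\Bigr)\sum t_C^2
\le\frac T\pi\Bigl(\sum_{j<k}\varepsilon_jL_{j+1}^2\Bigr)\sum t_C^2
\le\tfrac12\,\varepsilon_{k-1}\ell^2\,T\sum t_C^2 .
\]
Adding these bounds proves \eqref{bessel}.

Given $f\in\R^W$, take $t_m=\sqrt{w^m}\ip f{g^m}$ and let $h$ be the function in
\eqref{bessel}. Then $\ip fh=\sum t_m^2$, and \eqref{flexible} yields
\[
\Var\ip f\psi\ge\sum_mw^m\ip f{g^m}^2 .
\]
Thus $\Sigma-\sum w^mg^m(g^m)^{\mathsf T}$ is positive semidefinite, and so is every
intermediate covariance.

Lemma \ref{l_step} therefore applies at each step, for every outcome of the coins.
Iterating it and using \eqref{J-trivial}, we obtain
$J(\psi)\le P(A_k\ne\emptyset\mid B)$. The procedure does not depend on $\psi$, so
\begin{equation}\label{survive}
\E F(B)\le P(A_k\ne\emptyset)\le|W|\,p_k,\qquad\text{where}\quad
p_j=\max_{v\in W}P(v\in A_j).
\end{equation}

\subsection*{The survival probability}
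The random inputs are the coins and the states of the edges, and they are
independent. Whether a site $v\in A_j$ lies in an island of level $j$, and in which
one, is determined by $A_j\cap D(v,2L_{j+1})$. By induction, the event
$\{v\in A_j\}$ depends only on the inputs located in $D(v,3L_j)$. Two such events
are independent if the sites are more than $6L_j$ apart.

Suppose that $v\in A_j$ and that no $u\in A_j$ satisfies $6L_j<|u-v|\le2L_{j+1}$.
Then $A_j\cap D(v,6L_j)$ is an island, and it is kept with probability $\eta(w_j)$.
Consequently,
\begin{equation}\label{recursion}
p_{j+1}\le25L_{j+1}^2\,p_j^2+36L_j^{-\beta_j/2}\,p_j .
\end{equation}
Also $p_0\le4p+36e^{-\gamma T/18}$. Choose $p$ so small and $T_0$ so large that, for
all $T\ge T_0$,
\[
p_0\le L_*^{-18}\le L_0^{-12}\qquad\text{and}\qquad\beta_j\ge15\ \text{ for all } j .
\]
These choices depend only on $\gamma$. In case (ii) they are absolute constants, and
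we put $T_1=T_0$.

Since $L_j=L_{j+1}^{2/3}$ and $25+36<e^5$, the recursion \eqref{recursion} gives
$p_j\le L_j^{-\kappa_j}$, where
\[
\kappa_0=12,\qquad
\kappa_{j+1}=\min\Bigl\{\frac{4\kappa_j}3-2,\ \frac{2\kappa_j+\beta_j}3\Bigr\}-5\varepsilon_{j+1}.
\]
We may assume that $5\varepsilon_0\le1$. Then $\kappa_j\ge12$ for all $j$ by
induction, and therefore
\[
\kappa_{j+1}\ge\min\Bigl\{\kappa_j+1,\ \frac{2\kappa_j+\beta_j-15\varepsilon_{j+1}}3\Bigr\}.
\]

Put $b=(1-7\delta/8)\beta$. In case (i) we have $\beta_j\ge(1-3\delta/4)\beta$. In
case (ii) we have $\beta_j\to\beta$, by the last assertion of Lemma \ref{l_wave}.
Moreover $\varepsilon_j\le(2/3)^j$. So in both cases
$\beta_j-15\varepsilon_{j+1}\ge b$ for all $j\ge j_0(T,\delta)$. For these $j$,
\[
b-\kappa_{j+1}\le\max\bigl\{b-\kappa_j-1,\ \tfrac23(b-\kappa_j)\bigr\}.
\]
It follows that $\kappa_j\ge(1-\delta)\beta$ for all $j\ge j_1(T,\delta)$. If $\ell$
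is so large that $k\ge j_1$, then $p_k\le\ell^{-(1-\delta)\beta}$. Together with
\eqref{survive}, this proves Lemma \ref{l_main}. \qed

\end{document}
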